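\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{informaltheorem*}{Informal Theorem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\bx}{box}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Par}{\mathrm{Par}}

\title{The B\'ar\'any--Lehel Box-Cover Problem:\\ Tight Asymptotics via Equilibrium Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'ar\'any and Lehel proved in 1987 that every finite set $X\subset\R^d$ has a subset of size bounded in terms of $d$ whose pairs span axis-parallel boxes covering $X$. The optimal bound $g(d)$ is the \emph{box-cover number}. It was known to lie between $2^{2^{d-1}}$ and $O(2^{2^{d-1}}d\log d)$. Our main result determines it asymptotically:
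\[
g(d)=(1+o(1))\,2^{2^{d-1}}\,d\log_2 d .
\]

We view the coordinates as $d$ rankings and obtain covers by sampling independently from equilibria of symmetric games. A \emph{multi-player covering game}, adapted from the alignment game of Cai and Zheng, shows that $O(2^{2^{d-1}}\log(1/\varepsilon))$ samples from one lottery cover any given point with probability $1-\varepsilon$. To cover all points at once, the further factor $d\log_2 d$ is both sufficient and necessary. To prove necessity, we show that $g(d)$ equals the sum of the worst-case domination numbers of all neutral pairwise voting rules on $d$ voters, and that almost every such rule has domination number $(1+o(1))d\log_2 d$. Finally, we prove $36\le g(3)\le 44$, improving the previous upper bound of $64$.
\end{abstract}

\section{Introduction}
Any two points in $\R^d$ span an axis-parallel box, which consists of the points lying between them in every coordinate. On the line, the two extreme points of a finite set span a box containing the whole set. In the plane, the boxes spanned by four well-chosen points of the set always suffice. B\'ar\'any and Lehel~\citep{BL87} discovered that this phenomenon persists in every dimension, however large the set is. Equivalently, when $d$ voters rank a set of alternatives, there is a shortlist of bounded size such that every alternative lies between some two shortlisted ones in the opinion of all voters.

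The size of this shortlist has been studied in a sequence of works~\citep{BL87,Pach97,ABKKW06,PG14}. The upper bound has been reduced several times, most recently to $O(2^{2^{d-1}}d\log d)$, while the general lower bound has remained $2^{2^{d-1}}$. In this paper, we address the remaining gap:
\begin{center}
\emph{How many points are needed to \textbf{cover a finite subset of $\R^d$ by boxes}?}
\end{center}
The lower bound is a natural guess. It is the exact answer to the corresponding Ramsey problem, and the extra factor $d\log d$ comes from a general-purpose VC-dimension argument. We show that the guess has the right order for randomized covers that handle each point with constant probability. For deterministic covers it is wrong: the whole factor $d\log d$ is needed, and we identify its leading constant.

\subsection{Our Model and Results}
Throughout, $\log$ denotes the base-$2$ logarithm, and $K:=2^{2^{d-1}}$.

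\subsubsection{Box Covers and Robust Covers}
For $u,w\in\R^d$, let $\bx(u,w)$ be the smallest closed axis-parallel box containing both points. We allow $u=w$.

\begin{definition}[Box-Cover Number]
A set $S$ \emph{covers} a point $v$ if $v\in\bx(u,w)$ for some $u,w\in S$. For a finite $X\subset\R^d$, let $\cov(X)$ be the minimum size of a set $S\subseteq X$ that covers every point of $X$. The \emph{box-cover number} is $g(d):=\max_X\cov(X)$.
\end{definition}

One can think of a cover as protection against a challenger who inspects $S$ and then looks for an uncovered point. We also consider a challenger who must choose before $S$ is drawn.

\begin{definition}[$\varepsilon$-Robust Cover]
An \emph{$\varepsilon$-robust cover of size $N$} for $X$ is a random set $S\subseteq X$ with $|S|\le N$ that covers each $v\in X$ with probability at least $1-\varepsilon$. Let $g_\varepsilon(d)$ be the least $N$ such that every finite $X\subset\R^d$ has one.
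\end{definition}

\subsubsection{Our Result}
\begin{informaltheorem*}
Every finite subset of $\R^d$ is covered by $(1+o(1))\,Kd\log d$ of its points, and some sets need that many. In contrast, $\Theta(K)$ points are necessary and sufficient to cover each point with probability $0.99$.
\end{informaltheorem*}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:robust}. We now describe the ingredients and a consequence in dimension three.

\paragraph{An Exact Formula.}
There are exactly $K$ neutral rules that decide a contest between two alternatives from the opinions of $d$ voters. Each rule turns a point set into a tournament. P\'alv\"olgyi and Gy\'arf\'as~\citep{PG14} observed that a set dominating all $K$ tournaments is a cover. We show that their reduction loses nothing in the worst case: $g(d)$ \emph{equals} the sum, over all rules, of the largest domination number that the rule can produce (Theorem~\ref{thm:formula}). Thus $g(d)/K$ is the worst-case domination number of an average rule.

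\paragraph{Covers via Equilibrium Sampling.}
Cai and Zheng~\citep{CZ26} showed that independent samples from a symmetric equilibrium of an $(N+1)$-player game defeat every fixed challenger, except with probability $1/(N+1)$. Their argument uses the fact that at most one player can be the strict favorite of a user. In our covering game at most $K$ players can escape the boxes of the others, which gives failure probability $K/(N+1)$ (Proposition~\ref{prop:game}). Against a challenger who sees the sample, we instead draw about $d\log d$ points from a two-player equilibrium for each rule (Proposition~\ref{prop:upper}).

\paragraph{Optimality of Sampling.}
A set of $r$ points cuts space into $(r+1)^d$ cells. Under a random rule, a cell that presents $r$ unrelated comparisons wins all of them with probability $2^{-r}$. The two quantities balance at $r\approx d\log d$. There are two obstacles to turning this calculation into a lower bound. First, a finite set can leave many cells empty. Second, a rule has only $2^{d-1}$ random bits, far fewer than the number of cells, so the cells are strongly dependent. Our main technical contribution is to overcome both obstacles (Theorem~\ref{thm:random-rule}).

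\paragraph{Dimension Three.}
The exact formula reduces $g(3)$ to the domination number of parity tournaments, which was known to be at most $17$~\citep{PG14}. An equilibrium of a game of rank eight lowers this bound to $7$, and we obtain $36\le g(3)\le44$ (Theorem~\ref{thm:three}).

\subsection{Related Works}
\paragraph{Box Covers}
The bound $g(d)\ge K$ comes from the extremal examples for de Bruijn's multidimensional Erd\H{o}s--Szekeres theorem; see~\citep{BL87,PG14}. B\'ar\'any and Lehel~\citep{BL87} proved $g(d)\le(2d^{2^d}+1)^{d2^d}$. Pach~\citep{Pach97} improved this to $2^{2^{d+2}}$, Alon, Brightwell, Kierstead, Kostochka, and Winkler~\citep{ABKKW06} to roughly $K^2$, and P\'alv\"olgyi and Gy\'arf\'as~\citep{PG14} to $O(Kd\log d)$. To our knowledge, the last bound had been neither improved nor matched. Finiteness of $g(d)$ also follows from the proof of the Erd\H{o}s--Sands--Sauer--Woodrow conjecture by Bousquet, Lochet, and Thomass\'e~\citep{BLT19}. Colinot and Newman~\citep{CN26} recently gave a fixed-point proof of that theorem with the bound $O(k^22^k)$ for $k$ colors. Boxes correspond to $k=2^{d-1}$, where these general results give weaker estimates than~\citep{PG14}.

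\paragraph{Game-Theoretic Approaches}
Symmetric equilibria of two-player comparison games are the maximal lotteries of social choice~\citep{Fishburn84}. Combining them with VC theory to dominate tournaments is the method of~\citep{ABKKW06}. Stable lotteries~\citep{CJMW20} extend maximal lotteries to committees. Versions that sample independently from one distribution were obtained by Charikar, Ramakrishnan, Tan, and Wang~\citep{CRTW25} through the minimax theorem, and by Cai and Zheng~\citep{CZ26} through a multi-player game. Proposition~\ref{prop:game} transfers the latter argument to boxes.

\paragraph{Comparison with~\citep{PG14}}
The reduction to tournaments, and hence the inequality ``$\le$'' in Theorem~\ref{thm:formula}, is due to P\'alv\"olgyi and Gy\'arf\'as. Proposition~\ref{prop:upper} follows their strategy and that of~\citep{ABKKW06}, with a direct count in place of the $\varepsilon$-net theorem to obtain the leading constant. The reverse inequality in Theorem~\ref{thm:formula} and the lower bound for random rules are new. For the former, we substitute a different point set into each point of the classical lexicographic example. The latter uses the familiar device of describing a large set by a small fingerprint, as in the work of Kleitman and Winston~\citep{KW82}.

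\section{Preliminaries}
\subsection{Point Sets and Voting Rules}
A finite set is \emph{generic} if no two of its points agree in any coordinate. Any finite set can be made generic by a perturbation that preserves all strict inequalities between coordinates. If a perturbed point lies in the box of two perturbed points, then the same holds for the original points. It therefore suffices to consider generic sets, both for $g$ and for $g_\varepsilon$. For distinct points $u,v$ of a generic set, $\sgn(u-v)\in\{\pm1\}^d$ is the vector of coordinatewise signs.

\begin{definition}[Rules and Domination]
A \emph{rule} is a function $\sigma:\{\pm1\}^d\to\{\pm1\}$ with $\sigma(-b)=-\sigma(b)$ for all $b$. We say that $u$ \emph{beats} $v\ne u$ under $\sigma$ if $\sigma(\sgn(u-v))=1$. A set $S\subseteq X$ is \emph{$\sigma$-dominating} if every point of $X\setminus S$ is beaten by a point of $S$. Let $\dom_\sigma(X)$ be the minimum size of such a set, and let $\gamma(\sigma):=\max_X\dom_\sigma(X)$, where $X$ ranges over finite generic subsets of $\R^d$.
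\end{definition}

The number $\gamma(\sigma)$ is finite, for example by Proposition~\ref{prop:upper}. There are $K$ rules, and a uniformly random rule takes independent uniform values on any collection of sign vectors of which no two are equal or opposite. Covers and rules are related as follows.

\begin{lemma}[cf.~\citep{PG14}]\label{lem:rules}
Let $X$ be generic, $S\subseteq X$, and $v\in X$. Then $S$ fails to cover $v$ if and only if $v\notin S$ and $v$ beats every point of $S$ under some rule. In particular, $S$ covers $X$ if and only if it is $\sigma$-dominating for every $\sigma$.
\end{lemma}
\begin{proof}
Points of $S$ are covered. For $v\notin S$ and $u,w\in S$, we have $v\in\bx(u,w)$ exactly when $\sgn(v-u)=-\sgn(v-w)$. The set $\{\sgn(v-s):s\in S\}$ contains no two opposite vectors exactly when some rule equals $1$ on all of it.
\end{proof}

We will also need point sets on which a random rule decides all comparisons independently. The proof is in Appendix~\ref{app:pre}.

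\begin{lemma}\label{lem:labels}
For every $m\ge1$, there is a generic set $Z\subset\R^{8m}$ of $2^m$ points such that $\sgn(y-z)\ne\pm\sgn(y'-z')$ whenever $\{y,z\}$ and $\{y',z'\}$ are different two-element subsets of $Z$.
\end{lemma}

\subsection{Symmetric Games}
A \emph{lottery} is a probability distribution on $X$. Every finite symmetric game has a mixed Nash equilibrium in which all players use the same strategy~\citep{Nash51}. In the two-player zero-sum case this says that, for every skew-symmetric $A:X\times X\to\R$, some lottery $p$ satisfies
\begin{equation}\label{eq:maximal}
\sum_{u\in X}p(u)A(u,v)\ge0\qquad\text{for all }v\in X.
\end{equation}

\section{Box Covers via Voting Rules: An Exact Formula}
A single point might help to dominate many tournaments, so adding up $K$ domination numbers looks wasteful. We show that one can prevent all such sharing.

\begin{proposition}[Combining Instances]\label{prop:combine}
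For each rule $\sigma$, let $X_\sigma\subset\R^d$ be a nonempty finite generic set. There is a generic set $X\subset\R^d$ with
\[
|X|=\sum_\sigma|X_\sigma|\qquad\text{and}\qquad\cov(X)\ge\sum_\sigma\dom_\sigma(X_\sigma).
\]
\end{proposition}
\begin{proof}
Let $b_1,\dots,b_k$, where $k=2^{d-1}$, contain one vector from each opposite pair in $\{\pm1\}^d$. Define
\[
x_\sigma:=\sum_{j=1}^k3^{-j}\sigma(b_j)\,b_j .
\]
Suppose that $\sigma\ne\tau$, and let $j$ be the first index with $\sigma(b_j)\ne\tau(b_j)$. The $j$-th term of $x_\sigma-x_\tau$ is $2\cdot3^{-j}\sigma(b_j)b_j$. In every coordinate, the later terms sum to less than $3^{-j}$ in absolute value. Hence $\sgn(x_\sigma-x_\tau)=\sigma(b_j)b_j$, and
\[
\sigma\big(\sgn(x_\sigma-x_\tau)\big)=\sigma(b_j)^2=1 .
\]
Replace each $x_\sigma$ by a translated and positively scaled copy $X'_\sigma$ of $X_\sigma$, close enough to $x_\sigma$ that all sign vectors between different copies are preserved. Let $X$ be the union of the copies.

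Under $\sigma$, every point of $X'_\sigma$ beats every point of $X\setminus X'_\sigma$. A cover $S$ of $X$ is $\sigma$-dominating by Lemma~\ref{lem:rules}, so $S\cap X'_\sigma$ must be $\sigma$-dominating in $X'_\sigma$. Therefore $|S\cap X'_\sigma|\ge\dom_\sigma(X_\sigma)$. Summing over $\sigma$ completes the proof.
\end{proof}

\begin{theorem}[Exact Formula]\label{thm:formula}
For every $d\ge1$, we have $g(d)=\sum_\sigma\gamma(\sigma)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rules}, the union of one dominating set for each rule is a cover, which gives ``$\le$''. For ``$\ge$'', apply Proposition~\ref{prop:combine} to sets $X_\sigma$ attaining $\gamma(\sigma)$.
\end{proof}

\section{Box Covers via Symmetric Games: Power of Equilibrium Sampling}\label{sec:sampling}
\subsection{The Multi-Player Covering Game}
We start with a challenger who does not see the sample. One lottery then handles all $K$ rules together.

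\begin{definition}[Multi-Player Covering Game]
Fix a generic set $X$ and $N\ge1$. In the \emph{$(N+1)$-player covering game}, each player chooses a point of $X$. Her utility is $1$ if her point is not covered by the set of points chosen by the other players, and $0$ otherwise.
\end{definition}

\begin{proposition}[Guarantee of the Equilibrium Lottery]\label{prop:game}
Let $p$ be a symmetric equilibrium of the $(N+1)$-player covering game. For every $v\in X$, the probability that $N$ independent samples from $p$ fail to cover $v$ is at most $K/(N+1)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:rules}, a player with utility $1$ beats all other players under some rule. Two players cannot do so under the same rule. Hence the utilities always sum to at most $K$. By symmetry, each player has equilibrium utility at most $K/(N+1)$. The probability in the statement is her utility after deviating to $v$, which is no larger.
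\end{proof}

Repeating the experiment gives the optimal order for robust covers over a wide range of $\varepsilon$. The proof is in Appendix~\ref{app:robust}.

\begin{theorem}[Tight Rate for Robust Covers]\label{thm:robust}
For $0<\varepsilon\le1/2$, we have $g_\varepsilon(d)\le2K\lceil\log(1/\varepsilon)\rceil$, and this bound is achieved by independent samples from a single lottery. If also $\varepsilon\ge2^{-d/8}$, then $g_\varepsilon(d)=\Theta(K\log(1/\varepsilon))$, with absolute implied constants.
\end{theorem}

\subsection{Covering All Points at Once}
A challenger who sees the sample can choose among all points of $X$. However, these points fall into a bounded number of classes whose members behave almost identically against an equilibrium lottery.

\begin{proposition}[Upper Bound for Every Rule]\label{prop:upper}
If $r$ is a positive integer with $2^r>(23r)^d$, then $\gamma(\sigma)\le r$ for every rule $\sigma$.
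\end{proposition}
\begin{proof}
Fix a generic set $X$. Apply \eqref{eq:maximal} with $A(u,v)=\sigma(\sgn(u-v))$ for $u\neq v$ and $A(v,v)=0$. This gives a lottery $p$ such that, for every $v$, the set $B(v)$ of points beaten by $v$ has mass at most $1/2$.

Order $X$ by one coordinate. For $j=1,\dots,r$, mark the first point at which the cumulative mass reaches $j/r$. The marked points, taken as singletons, and the maximal intervals of unmarked points partition $X$ into at most $3r$ intervals. Each unmarked interval has mass at most $1/r$. Do this in every coordinate, and put two points in the same class if they lie in the same interval in all $d$ coordinates. There are at most $(3r)^d$ classes.

For a class $C$, we claim that $B(C):=\bigcup_{v\in C}B(v)$ has mass at most $1/2+d/r$. This is clear if $|C|=1$. Otherwise, all $d$ intervals defining $C$ are unmarked. Fix $w\in C$. A point $s$ outside all of these intervals has $\sgn(v-s)=\sgn(w-s)$ for every $v\in C$. Thus $B(C)$ is contained in the union of $B(w)$ and the $d$ intervals, which proves the claim.

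Draw $r$ independent samples from $p$. If they are not $\sigma$-dominating, then they all lie in $B(C)$ for some class $C$. This has probability at most
\[
(3r)^d\left(\frac12+\frac dr\right)^r\le(3e^2r)^d\,2^{-r}<1 .\qedhere
\]
\end{proof}

\section{Tightness of Equilibrium Sampling: Almost Every Rule Is Hard}\label{sec:lower}
We now show that, for almost all rules, no choice of points does asymptotically better than Proposition~\ref{prop:upper}. Missing proofs in this section are in Appendix~\ref{app:lower}.

In this section and that appendix, $d$ is sufficiently large, and
\begin{equation}\label{eq:parameters}
\begin{gathered}
\lambda:=\log d,\qquad m:=\lceil4d/\lambda\rceil,\qquad D:=d-8m,\qquad L:=\lceil\lambda^{10}\rceil,\\
q:=\lfloor D\log(d/L)\rfloor,\qquad r:=q-1 .
\end{gathered}
\end{equation}
These choices give
\begin{equation}\label{eq:estimates}
D\ge d/2,\qquad d\le q\le d\lambda,\qquad r\ge d\lambda-10d\log\lambda-O(d),\qquad (L/q)^D\le2^{-q}.
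\end{equation}
The last inequality holds because $(L/q)^D\le(L/d)^D$ and $q\le D\log(d/L)$.

We use $D$ coordinates to give the challenger many positions, and the remaining $8m$ coordinates to give her many independent attempts. A generic set $S$ of $r$ points in $(0,1)^D$ divides each coordinate interval $(0,1)$ into $q$ open \emph{gaps}. A \emph{cell} of $S$ is a product of one gap from each coordinate, so there are $q^D$ cells. For a cell $c$ and a point $s\in S$, the vector $\sgn(v-s)$ is the same for all $v\in c$. We denote it by $\sgn(c-s)$.

\subsection{Many Cells Are Occupied}
The first step is a point set in which no choice of $r$ points leaves the challenger with too few cells. The reason is that $r$ points produce $r+1$ gaps. Choosing them adversarially among $n$ random points can reduce the geometric mean of the cell volumes only to about $n^{-r/(r+1)}$, which is still much larger than $1/n$.

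\begin{lemma}[Occupied Cells]\label{lem:occupied}
There is a generic set $Y\subset(0,1)^D$ of $n=2^{d^4}$ points, partitioned into $2^m$ parts, with the following property. Every $r$-element set $S\subset Y$ has a family $F(S)$ of at least $q^D/(4q)$ cells such that every part disjoint from $S$ has a point in every cell of $F(S)$.
\end{lemma}

\subsection{Some Occupied Cell Wins}
The second step deals with the dependence between cells. It makes no assumption on the relative positions of the points of $S$.

\begin{lemma}[Winning Cells]\label{lem:winning}
Let $S\subset(0,1)^D$ be a generic set of $r$ points, let $\ell:S\to\Lambda$ be any map to a finite set of labels, and let $F$ be a family of at least $q^D/(4q)$ cells of $S$. Choose $h:\Lambda\times\{\pm1\}^D\to\{\pm1\}$ uniformly at random. With probability at least $2^{-3d/\lambda}$, some $c\in F$ satisfies
\[
h\big(\ell(s),\sgn(c-s)\big)=1\qquad\text{for all }s\in S .
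\]
\end{lemma}

The proof is a second moment argument. Roughly speaking, requiring a cell to repeat $j$ of the comparisons made by another cell nearly determines its position in a $j/q$ fraction of the coordinates. This cancels the correlation factor $2^j$. The resulting success probability is small, but it is $2^{-o(d)}$, so $o(d)$ further coordinates are enough to amplify it.

\begin{theorem}[Lower Bound for Random Rules]\label{thm:random-rule}
There is a generic set $X\subset\R^d$ such that $\dom_\sigma(X)>r$ for all but a $1/d$ fraction of the rules $\sigma$.
\end{theorem}
\begin{proof}
Take $Z\subset\R^{8m}$ from Lemma~\ref{lem:labels} and $Y\subset(0,1)^D$ from Lemma~\ref{lem:occupied}. Index the parts of $Y$ by $Z$, and let $\ell(y)\in Z$ be the index of the part containing $y$. Let $X$ consist of the points $(\ell(y),y)\in\R^d$ for $y\in Y$. Perturb their first $8m$ coordinates slightly so that $X$ is generic and all strict inequalities are preserved. We identify $X$ with $Y$.

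Let $\sigma$ be a uniformly random rule. Fix an $r$-element set $S\subset Y$, and let $\Lambda:=\ell(S)$. For each $z\in Z\setminus\Lambda$, define
\[
h_z(z',b):=\sigma\big(\sgn(z-z'),\,b\big),\qquad z'\in\Lambda,\quad b\in\{\pm1\}^D .
\]
No two triples $(z,z',b)$ give equal or opposite arguments of $\sigma$. If the pairs $(z,z')$ differ, this follows from Lemma~\ref{lem:labels}. If they coincide, the arguments agree in the first $8m$ coordinates and differ elsewhere. Hence the functions $h_z$ are independent and uniformly random.

Apply Lemma~\ref{lem:winning} to $F(S)$ and $h_z$. If its event occurs for a cell $c$, then Lemma~\ref{lem:occupied} provides a point of the part indexed by $z$ inside $c$. This point beats every point of $S$ under $\sigma$, so $S$ is not $\sigma$-dominating. There are at least $2^m-r\ge2^{m-1}$ choices of $z$. Consequently,
\[
\Pr[S\text{ is $\sigma$-dominating}]\le\big(1-2^{-3d/\lambda}\big)^{2^{m-1}}\le\exp\big(-2^{d/\lambda-1}\big).
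\]
There are at most $n^r\le2^{d^6}$ choices of $S$, and $2^{d^6}\exp(-2^{d/\lambda-1})\le1/d$. Since any smaller dominating set can be extended to one of size $r$, the theorem follows.
\end{proof}

We can now combine the upper and lower bounds.

\begin{theorem}[Asymptotics of the Box-Cover Number]\label{thm:main}
For all sufficiently large $d$,
\[
\log d-11\log\log d\ \le\ \frac{g(d)}{d\cdot2^{2^{d-1}}}\ \le\ \log d+\log\log d+6 .
\]
In particular, $g(d)=(1+o(1))\,2^{2^{d-1}}d\log d$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:formula} and~\ref{thm:random-rule} give $g(d)\ge(1-1/d)Kr$, and the lower bound follows from \eqref{eq:estimates}. For the upper bound, let $r':=\lceil d(\lambda+\log\lambda+5)\rceil$. Then $2^{r'}\ge(32d\lambda)^d>(23r')^d$ for large $d$. Proposition~\ref{prop:upper} and Theorem~\ref{thm:formula} give $g(d)\le Kr'$.
\end{proof}

\section{Extensions to Dimension Three}
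The asymptotic estimates say nothing for small $d$, but the exact formula still applies. As listed in~\citep{PG14}, the sixteen rules for $d=3$ are the six rules $\pm b_i$, the eight rules $\sgn(\pm b_1\pm b_2\pm b_3)$, and the two rules $\pm\Par$, where $\Par(b):=b_1b_2b_3$. Reflecting coordinates shows that $\gamma$ does not depend on the choices of sign. The first six rules have $\gamma=1$. The next eight have $\gamma=3$, because the largest domination number of a majority tournament of three linear orders is $3$~\citep{ABKKW06}.

For the parity rule, we change the payoffs of the two-player game while keeping their signs. The new game has low rank, and low-rank games have equilibria of small support, as observed by Lipton, Markakis, and Mehta~\citep{LMM03}.

\begin{theorem}[Three-Dimensional Box Covers]\label{thm:three}
We have $g(3)=30+2\gamma(\Par)$ and $3\le\gamma(\Par)\le7$. Consequently, $36\le g(3)\le44$.
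\end{theorem}
\begin{proof}
The identity follows from Theorem~\ref{thm:formula} and the list above.

\textbf{For the upper bound}, let $X\subset\R^3$ be generic, and consider the skew-symmetric payoff
\[
A(u,v):=\prod_{i=1}^3(u_i-v_i)=\varphi(u)^{\top}\Omega\,\varphi(v),\qquad
\varphi(u):=\bigotimes_{i=1}^3\begin{pmatrix}1\\u_i\end{pmatrix},\qquad
\Omega:=\begin{pmatrix}0&-1\\1&0\end{pmatrix}^{\otimes3}.
\]
The matrix $\Omega$ is nonsingular and skew-symmetric, and $u$ beats $v$ exactly when $A(u,v)>0$. Take $p$ from \eqref{eq:maximal}, and let $w:=\sum_up(u)\varphi(u)\in\R^8$. By Carath\'eodory's theorem for cones, we may change $p$, keeping $w$ fixed, so that the vectors $\varphi(u)$ for $u$ in its support $S$ are linearly independent. The first coordinate of every $\varphi(u)$ is $1$, so $p$ is still a lottery and $w\ne0$.

We have $w^{\top}\Omega\varphi(v)\ge0$ for all $v\in X$. The $p$-average of these numbers is $w^{\top}\Omega w=0$, so they vanish on $S$. Thus $\varphi(S)$ lies in a hyperplane through the origin, and $|S|\le7$. For $v\notin S$, the numbers $A(u,v)$ with $u\in S$ are nonzero and have a nonnegative $p$-average. One of them is positive, so $S$ is dominating.

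\textbf{For the lower bound}, let $[a]\in\{-3,\dots,3\}$ be the residue of $a$ modulo $7$, and set $x_a:=([a],[2a],[4a])$ for $a\in\mathbb{Z}_7$. These seven points are the origin and the cyclic shifts of $\pm(1,2,-3)$. They form a generic set in which each point has coordinate sum $0$. If $a-a'\in\{1,2,4\}$, then the coordinates of $x_a-x_{a'}$ lie in $[-6,6]$, sum to $0$, and are congruent to $1,2,4$ in some order. Exactly one of them is therefore negative, and $x_{a'}$ beats $x_a$. This is the Paley tournament on seven vertices. Any two of its vertices are beaten by a common third, so its domination number is at least $3$.
\end{proof}

\section{Conclusion and Discussion}
We determined the box-cover number up to a factor $1+o(1)$. Sampling from one equilibrium lottery covers any given point with constant probability using $O(K)$ points. Covering all points costs a further factor $(1+o(1))\,d\log d$ relative to $K$, which is the worst-case domination number of almost every voting rule on $d$ voters.

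\paragraph{Limitations and discussions.}
Theorem~\ref{thm:main} leaves the second-order term open. Its lower bound concerns random rules, so it does not determine $\gamma(\sigma)$ for a specific rule such as majority. The set in Lemma~\ref{lem:occupied} is also too large to extend the lower bound of Theorem~\ref{thm:robust} to $\varepsilon$ near $d^{-d}$. Finally, five possible values remain for $g(3)$. Deciding among them is equivalent to the problem of P\'alv\"olgyi and Gy\'arf\'as on parity tournaments~\citep[Problem~1]{PG14}.

\appendix

\section{Missing Details in the Preliminaries}\label{app:pre}
\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Choose $2^m$ independent uniform points in $(0,1)^{8m}$. They are generic almost surely. Fix two different pairs of points and an ordering of each pair. In any one coordinate, their signs agree with probability $1/2$ if the pairs are disjoint, and with probability $1/3$ or $2/3$ if they share a point. Their sign vectors are therefore equal or opposite with probability at most $2(2/3)^{8m}<2\cdot16^{-m}$. There are at most $16^m/8$ ways to choose the two pairs, so a union bound completes the proof.
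\end{proof}

\section{Missing Proofs in Section~\ref{sec:sampling}}\label{app:robust}
\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Take the lottery of Proposition~\ref{prop:game} with $N=2K$. A batch of $2K$ samples fails to cover a given point with probability at most $1/2$. The union of $\lceil\log(1/\varepsilon)\rceil$ independent batches fails with probability at most $\varepsilon$.

For the lower bound, adding the uncovered points to a robust cover turns it into a cover. Taking expectations gives
\begin{equation}\label{eq:alteration}
g_\varepsilon(d)\ge\cov(X)-\varepsilon|X|\qquad\text{for every finite }X\subset\R^d .
\end{equation}
Applying Proposition~\ref{prop:combine} to singletons yields $g_\varepsilon(d)\ge(1-\varepsilon)K\ge K/2$.

Now let $m:=\lfloor\log(1/\varepsilon)\rfloor$, so that $8m\le d$. Take the set $Z$ from Lemma~\ref{lem:labels} and append coordinates to obtain a generic subset of $\R^d$. A uniformly random rule induces a uniformly random tournament on $Z$. As in Erd\H{o}s's argument~\citep{Erdos63}, the probability that this tournament has a dominating set of size $j:=\lfloor m/2\rfloor$ is at most
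\[
2^{mj}(1-2^{-j})^{2^m-j}\le2^{m^2}\exp(-2^{m/2-1}).
\]
This is at most $1/2$ once $m$ exceeds an absolute constant. In that case $\sum_\sigma\dom_\sigma(Z)\ge Km/4$. Proposition~\ref{prop:combine} with $X_\sigma=Z$ for all $\sigma$, together with \eqref{eq:alteration}, gives
\[
g_\varepsilon(d)\ge Km/4-\varepsilon K2^m\ge K(m/4-1).
\]
The two lower bounds together give $g_\varepsilon(d)=\Omega(K\log(1/\varepsilon))$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}
We use the parameters in \eqref{eq:parameters} throughout.

\subsection{Proof of Lemma~\ref{lem:occupied}}
\begin{proof}
Let $Y$ consist of $n$ independent uniform points in $(0,1)^D$, divided in advance into $2^m$ parts of equal size. It is generic almost surely. Put $a:=1/(4q)$. For an $r$-element set $S\subset Y$, let $F(S)$ be the family of its cells of volume at least $n^{-1+a}$. We show that each of the two required properties holds for all $S$ with probability $1-o(1)$.

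\paragraph{The family $F(S)$ is large.}
Fix the indices of the points of $S$. In one coordinate, the gap lengths $(x_1,\dots,x_q)$ are uniformly distributed on the simplex. Dirichlet's integral gives
\[
\E\prod_{j=1}^qx_j^{a-1}=\frac{r!\,\Gamma(a)^q}{\Gamma(qa)}\le(4q^2)^q,
\]
where we used $r!\le q^q$, $\Gamma(a)\le1/a$, and $\Gamma(1/4)>1$. Let $G(S)$ be the product of all $qD$ gap lengths. The coordinates are independent, so Markov's inequality applied to $G(S)^{a-1}$ gives
\[
\Pr\big[G(S)<n^{-(r+1/2)}\big]\le(4q^2)^{qD}\,n^{-(1-a)(r+1/2)}\le(4q^2)^{qD}\,n^{-r-1/4}.
\]
There are at most $n^r$ choices of $S$, and $(4q^2)^{qD}n^{-1/4}=2^{O(d^2\lambda^2)-d^4/4}=o(1)$. Hence, with probability $1-o(1)$, every $S$ has $G(S)\ge n^{-(r+1/2)}$.

For such an $S$, a uniformly random cell $c$ satisfies
\[
\E\log\frac1{\vol(c)}=\frac1q\log\frac1{G(S)}\le\frac{q-1/2}{q}\log n=(1-2a)\log n .
\]
The random variable $\log(1/\vol(c))$ is nonnegative. By Markov's inequality, the fraction of cells outside $F(S)$ is at most $(1-2a)/(1-a)\le1-a$. Thus $|F(S)|\ge aq^D$.

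\paragraph{The cells of $F(S)$ are occupied.}
Condition on the points of $S$. A part disjoint from $S$ still consists of $n/2^m$ independent uniform points. It misses a given cell of $F(S)$ with probability at most $\exp(-n^a/2^m)\le\exp(-2^d)$, since $n^a\ge2^{d^2}$ and $m\le d$. There are at most $n^rq^D2^m\le2^{d^6}$ choices of the set, the cell, and the part. A union bound completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:winning}}
Fix $S$, and set
\[
\delta:=\lambda^{-2},\qquad t:=\lfloor d/\lambda^6\rfloor .
\]
Let $J\subseteq S$. In each coordinate, the points of $J$ divide the $q$ gaps of $S$ into \emph{$J$-runs}, that is, maximal sequences of consecutive gaps not separated by a point of $J$. A gap is \emph{$J$-resolved} if its $J$-run contains at most $L$ gaps. For a cell $c$, let $R(J,c)$ be the number of coordinates in which its gap is $J$-resolved. Let $R(J)$ be the average of $R(J,c)$ over all $q^D$ cells.

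We first show that every $J$ contains a small fingerprint that resolves almost $|J|$ gaps per coordinate.

\begin{lemma}[Fingerprints]\label{lem:fingerprint}
Every $J\subseteq S$ has a subset $J_0$ with $|J_0|\le t$ and $R(J_0)\ge D(|J|/q-\delta)$.
\end{lemma}
\begin{proof}
We may assume that $j:=|J|\ge1$. Let $J_0$ consist of $t$ independent uniform samples from $J$. Fix a coordinate, and divide $S$, in the order of this coordinate, into at most $2r/L$ groups of at most $L$ consecutive points.

Call $s\in J$ \emph{good} if its group contains a point of $J_0$ at or below $s$ and a point of $J_0$ strictly above $s$. The gap immediately above a good point is $J_0$-resolved, and different points give different gaps. The samples miss $i$ specified points of $J$ with probability $(1-i/j)^t$. Counting from the two ends of a group, the expected number of its points in $J$ that are not good is therefore at most
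\[
1+2\sum_{i=1}^j(1-i/j)^t\le1+\frac{2j}{t}\le\frac{3r}{t}.
\]
So the expected number of resolved gaps in this coordinate is at least $j-6r^2/(Lt)$. Summing over the coordinates and dividing by $q$, we obtain
\[
\E R(J_0)\ge D\left(\frac jq-\frac{6r}{Lt}\right).
\]
Finally, $6r/(Lt)\le12/\lambda^3\le\delta$, so some choice of $J_0$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:winning}]
We discard a few atypical cells, bound the overlaps between the remaining ones, and then apply the second moment method.

\paragraph{Typical cells.}
Call a cell $c$ \emph{typical} if $R(J_0,c)\ge R(J_0)-\delta D$ for every $J_0\subseteq S$ with $|J_0|\le t$. For a uniformly random cell, $R(J_0,c)$ is a sum of $D$ independent indicators. There are at most $q^t$ choices of $J_0$. By Hoeffding's inequality, the fraction of cells that are not typical is at most
\[
q^te^{-2\delta^2D}\le2^{2d/\lambda^5}e^{-d/\lambda^4}\le\frac1{8q}.
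\]
Hence the family $F'$ of typical cells in $F$ satisfies $|F'|\ge q^D/(8q)$.

\paragraph{Counting overlaps.}
For a cell $c$ and $s\in S$, write $\kappa(c,s):=(\ell(s),\sgn(c-s))$. Let $P(c):=\{\kappa(c,s):s\in S\}$, a set of at most $r$ arguments of $h$. Our goal is a cell $c$ with $h=1$ on $P(c)$. We claim that, for every cell $c$ and every $0\le j\le r$,
\begin{equation}\label{eq:overlap}
\big|\{c'\in F':|P(c)\cap P(c')|=j\}\big|\le q^{2t}\,q^D\,2^{-j+2\delta q}.
\end{equation}
This is trivial if $j\le2\delta q$, so assume that $j>2\delta q$.

Consider a cell $c'$ counted on the left. The set $J:=\{s\in S:\kappa(c',s)\in P(c)\}$ has at least $j$ elements. Take $J_0\subseteq J$ from Lemma~\ref{lem:fingerprint}. Since $c'$ is typical,
\begin{equation}\label{eq:resolved}
R(J_0,c')\ge D(j/q-2\delta).
\end{equation}
Assign to $c'$ the record consisting of $J_0$ and the values $\kappa(c',s)$ for $s\in J_0$. All these values belong to $P(c)$, so at most $q^t\cdot q^t$ records can occur.

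A record specifies, in each coordinate, which points of $J_0$ lie below $c'$. It therefore determines the $J_0$-run containing the gap of $c'$ in each coordinate. By \eqref{eq:resolved}, at least $D(j/q-2\delta)$ of these runs contain at most $L$ gaps, and the others contain at most $q$ gaps. The number of cells with a given record is thus at most
\[
q^D(L/q)^{D(j/q-2\delta)}\le q^D\,2^{-j+2\delta q},
\]
where we used the last inequality in \eqref{eq:estimates}. This proves \eqref{eq:overlap}.

\paragraph{The second moment.}
Define
\[
W:=\sum_{c\in F'}2^{|P(c)|}\,\mathbf 1[h=1\text{ on }P(c)] .
\]
Then $\E W=|F'|$. Summing \eqref{eq:overlap} over the $q$ possible values of $j$ gives
\[
\E W^2=\sum_{c,c'\in F'}2^{|P(c)\cap P(c')|}\le|F'|\,q^{2t+1}\,q^D\,2^{2\delta q}.
\]
By the Cauchy--Schwarz inequality,
\[
\Pr[W>0]\ge\frac{(\E W)^2}{\E W^2}\ge\frac{1}{8\,q^{2t+2}\,2^{2\delta q}}.
\]
We have $2\delta q\le2d/\lambda$ and $\log(8q^{2t+2})=O(d/\lambda^5)\le d/\lambda$. Therefore $\Pr[W>0]\ge2^{-3d/\lambda}$, as required.
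\end{proof}

\end{document}
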